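\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\X{\mathbf X}
\def\Z{\mathbf Z}
\def\y{\mathbf y}
\def\E{\mathrm E}
\def\per{\operatorname{per}}

\title{The cost of hierarchical selection with dependent variables and collinear dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sparse regression with interactions of order at most $D$ among $d$ dependent variables. The unknown design density varies by a factor of at most $\kappa$, and the interactions of each variable carry at most $R$ times the variance of its main effect. We give a hierarchical search that attains the parametric rate up to logarithms, at a cost that grows as $d^{k}$. Here $k$ is the integer part of $R(\kappa-1)^2/(4\kappa)$, truncated to $[1,D]$. Except possibly where it jumps, an exponent $k\ge2$ cannot be improved by any statistical query algorithm. No eigenvalue condition is imposed: the univariate dictionaries need only be totally positive. For one such dictionary we also show that the best model of a prescribed size can be approximated in quasi-polynomial time, and that this time is essentially optimal under the exponential time hypothesis.
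\end{abstract}

\section{Introduction}

We have $n\ge2$ independent copies of a pair $(Y,\X)$, where $\X=(X_1,\dots,X_d)$ and $X_i\in\mathcal X_i\subset\mathbb R$. We wish to estimate $f(\X)=\E(Y\mid\X)$ when $d$ is large. Each variable comes with a dictionary $\psi_{i,1},\dots,\psi_{i,L}$, and $\psi_{i,0}\equiv1$. The function $f$ is supposed to be close to
\[
f_\beta(\X)=\sum_{\mathbf j}\beta_{\mathbf j}\prod_{i=1}^d\psi_{i,j_i}(X_i).
\]
The sum is over the multi-indices with at most $D$ non-zero entries, and at most $s$ coefficients are non-zero. The order $D$ is fixed throughout.

There are about $(dL)^D$ candidate terms. Bickel, Ritov and Tsybakov \cite{brt} proposed to visit only a few of them, by selecting among the main effects, multiplying the selected terms, and selecting again. Their justification was heredity: a variable interacts only if it has a main effect. Their theorems concern the pruning of a given estimator, and the search itself was left without a guarantee. There are two obstacles to proving one.

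The first is that dependence between variables can conceal a main effect. Results on pairwise interactions exclude this by a symmetry of the design \cite{hz}, or by a condition on the order in which terms enter the LASSO path \cite{shah}. For higher orders the cost of the search is understood under product designs, through the leap exponent, cf.\ \cite{abm,jms}. Randomly perturbed Markov random fields are treated in \cite{ck}.

The second, pointed out in \cite{brt}, is that functions of one real variable are often nearly collinear, so that restricted eigenvalues \cite{brt09} are tiny. In general this rules out the rate $s/n$ for polynomial-time estimators with sparse output, under a complexity assumption \cite{zwj}. Known exceptions include total variation denoising, designs of small treewidth and random supports, cf.\ \cite{dhl,kkmr,cms}.

We deal with both obstacles under the following assumptions. Let $\mu=\mu_1\times\dots\times\mu_d$ be a known product probability measure, for instance the uniform one, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. Write $f=\sum_Af_A$ for the orthogonal ANOVA decomposition under $\mu$, where $A\subset\{1,\dots,d\}$.
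\begin{itemize}
\item[(A)] Each dictionary takes values in $[0,1]$ and is \emph{totally positive}: every determinant $\det(\psi_{i,j_l}(x_k))_{k,l}$ with $x_1<x_2<\cdots$ and $1\le j_1<j_2<\cdots$ is non-negative.
\item[(B)] $\X$ has an unknown density $h$ with respect to $\mu$, and $0<a\le h\le\kappa a$.
\item[(C)] For every $i$,\quad $\sum_{A\ni i,\ |A|\ge2}\|f_A\|^2\le R\,\|f_{\{i\}}\|^2$.
\end{itemize}
Assumption (A) covers the steps and ramps used in \cite{brt}. It also covers histograms, B-splines, powers, and Gaussian bumps or logistic sigmoids of a common width, however closely spaced, cf.\ \cite{karlin}. Assumption (B) is the classical condition of \cite{stone}. Assumption (C) is a quantitative form of heredity. Put
\[
\delta=\frac{\kappa-1}{\kappa+1},\qquad
\omega=\frac{\delta^2}{1-\delta^2}=\frac{(\kappa-1)^2}{4\kappa},\qquad
k^*=\max\bigl\{1,\min(D,\lfloor\omega R\rfloor)\bigr\}.
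\]

Our main result is that the cost of estimating $f$ grows as $d^{k^*}$. In Section \ref{sec:search} we attain the rate $s/n$, up to logarithms, at this cost. In Section \ref{sec:ex} we show that no statistical query algorithm has a smaller exponent, provided $k^*\ge2$ and $\omega R$ is not an integer. Thus the cost is linear in $d$ if $\omega R<2$, while heredity does not lower the exponent $D$ if $\omega R>D$. Collinearity within the dictionaries adds only logarithmic factors to the risk. The reason, given in Section \ref{sec:tp}, is that every totally positive dictionary is close to a dictionary of generalized splines of logarithmic order.

The other problem of \cite{brt} is the selection of a model of a given size. In Section \ref{sec:size} we determine its complexity for one totally positive dictionary and arbitrary design points. Section \ref{sec:examples} contains two illustrations.

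The results have limits. The density is bounded on the whole space, and the power of the logarithm grows with $D$. The estimator of Section \ref{sec:search} is sparse in a system derived from the dictionary, rather than in the dictionary itself. We prove nothing about the particular selector used in the experiments of \cite{brt}, the LASSO followed by backward elimination.

\section{Heredity and dependence: an example}\label{sec:ex}

We begin with the obstruction, since it explains the formula for $k^*$.

\begin{example}\label{ex:hide}
Fix an integer $k\ge2$ and a rational $\theta\in(0,\delta]$. Choose $q$ and a function $\chi:\mathbb Z_q\to\{-1,1\}$ with mean $\theta$. Let each variable take $2q$ values, labelled by pairs $(u_i,v_i)\in\{-1,1\}\times\mathbb Z_q$. Let $\mu$ be uniform, and use the $L=2q-1$ step functions as the dictionary. For a set $S$ of $k$ variables put
\[
\bar u_S=\frac1k\sum_{i\in S}u_i,\quad
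\chi_S=\chi\Bigl(\sum_{i\in S}v_i\Bigr),\quad
f^S=\bar u_S\chi_S,\quad
h^S=\frac{1-\theta\chi_S}{1-\theta^2}.
\]
Let $\X$ have density $h^S$, and let $Y\in\{-1,1\}$ have conditional mean $f^S$.

The function $f^S$ is an $f_\beta$ with at most $(2q)^k$ terms. The density takes the values $1/(1\pm\theta)$, so (B) holds. The ANOVA components of $f^S$ are the main effects $\theta u_i/k$, $i\in S$, and the single interaction $\bar u_S(\chi_S-\theta)$. Their squared norms are $\theta^2/k^2$ and $(1-\theta^2)/k$. Hence (C) holds if and only if
\begin{equation}\label{eq:k}
k\le R\theta^2/(1-\theta^2).
\end{equation}
Let $P_0$ be the law under which $\X\sim\mu$ and $Y$ is an independent fair sign. The density of $(Y,\X)$ with respect to $P_0$ is
\[
h^S(1+yf^S)=1+\Delta_S,\qquad
\Delta_S=\frac{(\chi_S-\theta)(y\bar u_S-\theta)}{1-\theta^2}.
\]
Averaging over any one $v_i$, $i\in S$, turns $\Delta_S$ into zero. So, despite the main effects, $Y$ is independent of every group of variables that does not contain all of $S$.
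\end{example}

A \emph{statistical query} algorithm \cite{kearns} sees the data only through expectations $\E\varphi(Y,\X)$ of functions $|\varphi|\le1$, which it chooses adaptively. Each is returned with an arbitrary error of size at most $\tau$. This accuracy takes about $\tau^{-2}$ observations, so $Q$ queries represent $Q/\tau^2$ work.

\begin{theorem}\label{th:lower}
Let $2\le k\le D$ and $k<\omega R$. There are $L,s,T$ and $c>0$, not depending on $d$, with the following property. Suppose that an algorithm makes $Q$ queries of tolerance $\tau$, and achieves $\|\hat f-f\|^2<c$ with probability at least $1/2$ whenever (A)--(C) hold, $|Y|\le1$, and $f=f_\beta$ with $\|\beta\|_0\le s$, $\|\beta\|_1\le T$. Then $Q/\tau^2\ge cd^k$ for all large $d$.
\end{theorem}

\begin{proof}
We apply the orthogonality argument of \cite{blum} to Example \ref{ex:hide}. Since $k<\omega R$, some rational $\theta\le\delta$ satisfies \eqref{eq:k}. For $S\ne S'$ the functions $\Delta_S$ and $\Delta_{S'}$ are orthogonal in $L_2(P_0)$: average over $v_i$ with $i\in S\setminus S'$. Their squared norms are at most $2/(1-\theta^2)$. By Bessel's inequality, the $P_0$-expectation of a query is a permitted answer for all but $2/((1-\theta^2)\tau^2)$ sets $S$.

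Give this answer whenever it is permitted. Fix the internal randomness of the algorithm, and let $\hat f$ be its output when all answers are $P_0$-expectations. Truncation does not increase the error, so we may assume $|\hat f|\le1$. If $\|\hat f-f^S\|^2<(1-\theta^2)/(4k)$, then the ANOVA component of $\hat f$ indexed by $S$ has squared norm at least $(1-\theta^2)/(4k)$. This happens for at most $4k/(1-\theta^2)$ sets. Averaging over $S$ and over the internal randomness gives
\[
\frac12\binom dk\le\frac{2Q/\tau^2+4k}{1-\theta^2}. \qedhere
\]
\end{proof}

The obstruction does not come from the form of the noise. Take $k$ odd and replace $\bar u_S$ by its sign, so that $Y=f^S(\X)$. By Khintchine's inequality each main effect in $S$ has squared norm at least $\theta^2/(2k)$. The same proof therefore applies for odd $k<\delta^2R/2$, with no noise or with any independent additive noise.

There is also a conditional bound for unrestricted algorithms. Take $v_i=\pm1$, $\chi_S=\prod_{i\in S}v_i$, $h=1-\delta\chi_S$ and $f=\bar u_S(\delta+\chi_S)/2$. Then (C) holds for $k\le\delta^2R$, and the joint density is
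\begin{equation}\label{eq:parity}
1-\delta\chi_S+\tfrac12(1-\delta^2)\,y\bar u_S\chi_S .
\end{equation}
Put $\gamma=\delta+(1-\delta^2)/2<1$. Suppose we have noisy parity data: $v$ is uniform and $\ell=\pm1$ has conditional mean $\gamma\chi_S(v)$. Split the variables at random into $k$ groups. With probability $k!/k^k$ each group contains one element of $S$. For each observation draw $u$, $y$ and a group uniformly. With probability $\delta/\gamma$ multiply all the $v_i$ in that group by $-\ell$, and otherwise multiply each by $\ell yu_i$. The result has density \eqref{eq:parity}, and an accurate estimate of $f$ reveals $S$ through its main effects. So for $2\le k\le\min(D,\delta^2R)$ our problem is at least as hard as learning noisy $k$-parities. The known algorithms for these take time $d^{\Omega(k)}$, cf.\ \cite{valiant}.

\section{Totally positive dictionaries}\label{sec:tp}

We call a matrix totally positive if all its minors are non-negative. We use three classical facts, cf.\ \cite{fz,pinkus}. A square totally positive matrix is a limit of non-singular ones. A non-singular one is a product of matrices that have a positive diagonal and at most one further non-zero entry, which is positive and adjacent to the diagonal. Finally, if all minors formed by consecutive rows and consecutive columns are strictly positive, then so are all minors (Fekete's criterion).

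The next inequality shows that two opposite corners of such a matrix cannot both have large numerical rank. Here $\per$ denotes the permanent.

\begin{lemma}\label{lem:per}
Let $G$ be a totally positive $2m\times2m$ matrix, with upper right and lower left $m\times m$ blocks $G_{12}$ and $G_{21}$. Then
\[
\det G_{12}\,\det G_{21}\le2^{-m^2}\per G .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $G=E_1E_2\cdots$, with finitely many factors of the kind just described. Start one walker at each of the sites $1,\dots,2m$. At time $t$ a walker may go from $x$ to $x'$ if $E_t(x,x')>0$, and this entry is the weight of its step. A \emph{system} is a choice of $2m$ walks that end at distinct sites. Its weight is the product of the weights of all steps. The total weight of the systems is $\per G$.

Colour the first $m$ walkers red and the others blue. Call a system \emph{good} if walkers of the same colour never share a site and the red walkers end at $m+1,\dots,2m$. A minor of a bidiagonal matrix is the product of the diagonal entries of the submatrix. The Cauchy--Binet formula therefore shows that the good systems have total weight $\det G_{12}\det G_{21}$.

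The weight of a system depends only on the numbers of walkers at each site and time. Fix these numbers, and suppose that some good system has them. It suffices to show that at most a fraction $2^{-m^2}$ of the systems with these numbers are good.

No site ever holds more than two walkers. A \emph{splitting} is a step at which a site with two walkers loses exactly one. Let $w$ be the number of splittings. In one of the systems no walker overtakes another; call its walks \emph{lanes}. The $l$th splitting separates two adjacent lanes $i_l$ and $i_l+1$. The only freedom in a system is the choice of the walker that moves at each splitting. So the systems correspond to the vectors $\sigma\in\{0,1\}^w$: walkers follow lanes, and two of them exchange lanes at the $l$th splitting if $\sigma_l=1$.

Two walkers that meet stay together until a splitting separates them. Hence a system is good if and only if every splitting involves both colours and the final colours are the required ones. Record the colours of the lanes by vectors over $\mathbb F_2$, with unit vectors $e_i$:
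\[
c^0=(1,\dots,1,0,\dots,0),\qquad c^l=c^{l-1}+\sigma_l(e_{i_l}+e_{i_l+1}).
\]
This recursion gives the true colours as long as the splittings involve both colours. The system is thus good exactly when
\[
c^{l-1}(i_l)+c^{l-1}(i_l+1)=1\quad(1\le l\le w),\qquad c^w=(0,\dots,0,1,\dots,1).
\]
These equations are affine in $\sigma$. Their solutions form an affine subspace of $\mathbb F_2^w$, of dimension $r$, say. Some $r$ coordinates are free on this subspace, so it contains a point with at least $r$ zeros. On the other hand, an exchange alters the sum of the red lane numbers by one, and this sum has to increase by $m^2$. Every solution therefore has at least $m^2$ ones. It follows that $r\le w-m^2$.
\end{proof}

A \emph{knot} is a division of $\mathcal X\subset\mathbb R$ into a lower part $H$ and an upper part $H^c$, either of which may be empty. It \emph{splits} an interval $I$ of $\mathcal X$ if $I$ meets both parts. Put $\epsilon_m=2m\,2^{-m/2}$.

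\begin{theorem}\label{th:knot}
Let $\psi_1,\dots,\psi_L:\mathcal X\to[0,1]$ be a totally positive dictionary, and let $m\ge1$. One can assign a knot to each $\psi_j$, and a set $S(I)$ of at most $2m$ indices to each interval $I$, such that the following holds. If the knot of $\psi_j$ does not split $I$, then $\psi_j$ is within $\epsilon_m$, uniformly on $I$, of a linear combination of $\psi_l$, $l\in S(I)$. For finite $\mathcal X$ the construction takes a number of arithmetic operations polynomial in $L$ and $|\mathcal X|$.
\end{theorem}

\begin{proof}
Regard $\psi_j(x)$ as a matrix with rows $x$ and columns $j$. Call an $m\times m$ minor \emph{large} if it exceeds $\epsilon_m^m$. On a given block, perform Gaussian elimination, pivoting on a residual entry of absolute value above $\epsilon_m$ as long as there is one. If $m$ pivots are found, their product is, up to sign, a large minor. Otherwise every column of the block is uniformly within $\epsilon_m$ of the span of fewer than $m$ pivot columns, and we say that elimination \emph{succeeds}.

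For any $(x,j)$, the two blocks
\[
\{x'\le x\}\times\{j'\ge j\},\qquad\{x'\ge x\}\times\{j'\le j\}
\]
cannot both contain a large minor. If they did, the rows and columns of these minors, with repetition of a shared one, would form a totally positive $2m\times2m$ matrix $G$ with
\[
\det G_{12}\det G_{21}>(2m)^{2m}2^{-m^2}\ge2^{-m^2}\per G,
\]
contrary to Lemma \ref{lem:per}.

Let $H_j$ be the set of $x$ for which the first block has no large minor. This is a lower set, and it defines the knot of $\psi_j$. Neither $H_j\times\{j'\ge j\}$ nor $H_j^c\times\{j'\le j\}$ has a large minor, so elimination succeeds on both. For finite $\mathcal X$ we instead let $H_j$ be the largest lower set such that elimination succeeds on $H_j\times\{j'\ge j\}$. Adding the next row produces a large minor, so elimination again succeeds on $H_j^c\times\{j'\le j\}$.

Given $I$, take the smallest $j$ with $I\subset H_j$ and the pivot columns of $H_j\times\{j'\ge j\}$. Take also the largest $j$ with $I\subset H_j^c$ and the pivot columns of $H_j^c\times\{j'\le j\}$. Omit either set if there is no such $j$. Their union is $S(I)$.
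\end{proof}

The path representation in Lemma \ref{lem:per} is classical, cf.\ \cite{fz}. The comparison of two-colourings of a fixed union of paths is the device behind the immanants of \cite{rs}. Fast decay of singular values was known for Cauchy, Vandermonde and positive Hankel matrices through their displacement structure \cite{bt}. Theorem \ref{th:knot} requires neither such structure nor smoothness. We now combine it with a wavelet construction in the manner of \cite{abcr}.

\begin{corollary}\label{cor:basis}
Put $\Lambda=3m\lceil\log_2(2L+2)\rceil^2$. For any probability measure on $\mathcal X$ there is an orthonormal system, containing the constant $1$, such that every $\psi_j$ is within $\epsilon_m$ almost everywhere of a combination of at most $\Lambda$ of its elements. The system has at most $(L+1)\min(L+1,\Lambda)$ elements.
\end{corollary}

\begin{proof}
The knots cut $\mathcal X$ into at most $L+1$ cells. Make these the leaves of a binary tree of intervals with at most $b=\lceil\log_2(2L+2)\rceil$ levels. For a node $I$, let $U_I$ be spanned by $1_I$ and the functions $\psi_l1_I$, where $l\in S(I')$ for some node $I'\supseteq I$. Then $\dim U_I\le\min(L+1,3mb)$.

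If $I$ has children $I_1$ and $I_2$, then $U_I\subset U_{I_1}\oplus U_{I_2}$. Let $W_I$ be the orthogonal complement of $U_I$ in this sum. The spaces $U_{\mathcal X}$ and $W_I$ are mutually orthogonal, and their sum equals the sum of the $U_I$ over the leaves. Choose an orthonormal basis in each of them.

The nodes split by the knot of $\psi_j$ form a chain, so there are at most $b$ maximal nodes that it does not split. By Theorem \ref{th:knot}, $\psi_j$ is within $\epsilon_m$ of the sum of their spaces $U_I$. This sum has dimension at most $3mb^2$. It is the sum of $U_{\mathcal X}$ and the $W_I$ of the split nodes.
\end{proof}

\section{Hierarchical selection}\label{sec:search}

Assume (A)--(C), and also that
\begin{equation}\label{eq:model}
\E(Y^2\mid\X)\le B^2,\qquad\|f-f_\beta\|\le\rho,\qquad\|\beta\|_0\le s,\qquad\|\beta\|_1\le T
\end{equation}
for some $\beta$. The constants in these assumptions are taken as known, and $s\ge1$. Fix a level $\alpha\in(0,1)$.

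\medskip
\emph{Definition of the candidate terms.} Let $m$ be the least positive integer with $2D\epsilon_m\le\min\{1,B/(T\sqrt n)\}$. Then
\[
\Lambda=O\bigl(\log^2(2L)\,\log(2+nT/B)\bigr).
\]
Apply Corollary \ref{cor:basis} to each dictionary and its measure $\mu_i$. This is done once and does not use the data. Let $\Phi$ be the orthonormal system of products of the resulting functions with at most $D$ non-constant factors. An element $\phi\in\Phi$ lies in the ANOVA space indexed by the set $A(\phi)$ of its variables.

Replacing each factor in $f_\beta$ by its approximation changes $f_\beta$ by at most $T((1+\epsilon_m)^D-1)\le B/\sqrt n$. Writing $\Pi_S$ for the projection on the span of $S\subset\Phi$, we obtain an unknown set $\Phi_0\subset\Phi$ with
\begin{equation}\label{eq:phi0}
|\Phi_0|\le M:=s\Lambda^D,\qquad\|f-\Pi_{\Phi_0}f\|\le\bar\rho:=\rho+B/\sqrt n .
\end{equation}

\medskip
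\emph{Definition of the procedure.} Put
\[
k=\lfloor\omega R\rfloor,\qquad c=\Bigl(1+\frac R{k+1}\Bigr)^{1/2},\qquad\epsilon=\frac{1-c\delta}8,\qquad\eta=\frac2{a(1+\kappa)}.
\]
The inequality $k+1>\omega R$ is equivalent to $c\delta<1$, so $0<\epsilon\le1/8$. There are $t_*=\lceil(\log n)/(8\epsilon)\rceil$ rounds. Each uses $\ell=\lceil8\log(t_*|\Phi|/\alpha)\rceil$ fresh groups of $w=\lfloor n/(t_*\ell)\rfloor$ observations. If $w=0$ we simply take $\hat f=0$. Otherwise, pair each observation with an independent simulated point $\X'\sim\mu$, and put
\[
\nu=\frac{9B}{\sqrt w},\qquad
r_t=\max\Bigl\{B(1-4\epsilon)^t,\ \frac{c\nu\sqrt M}{\epsilon^2},\ \frac{c\bar\rho}\epsilon\Bigr\},\qquad
\lambda_t=\frac{\epsilon r_t}{c\sqrt M}.
\]
Start with $g_0=0$. In round $t=0,\dots,t_*-1$, the \emph{score} $\hat\theta_\phi$ is the median of the $\ell$ group averages of
\begin{equation}\label{eq:score}
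g_t(\X')\phi(\X')+\eta\,(Y-g_t(\X))\,\phi(\X).
\end{equation}
\begin{enumerate}
\item[(i)] Compute the scores with $|A(\phi)|\le1$. Let $J$ be the set of variables that have a score above $\lambda_t$ in absolute value.
\item[(ii)] Compute the scores of the interactions with $|A(\phi)\setminus J|\le k$.
\item[(iii)] Let $S$ be the set of terms whose scores were computed and exceed $\lambda_t$ in absolute value. Let $g_{t+1}$ be $\sum_{\phi\in S}\hat\theta_\phi\phi$, truncated to $[-B,B]$.
\end{enumerate}
The estimator is $\hat f=g_{t_*}$. For $k=0$ only selected variables may interact, as in \cite{brt}. For $k=1$ they may be multiplied by one new variable, as in MARS \cite{friedman}.

\begin{theorem}\label{th:upper}
Under (A)--(C) and \eqref{eq:model}, the following hold with probability at least $1-\alpha$, with $C$ depending only on $D$, $\kappa$ and $R$.
\begin{itemize}
\item[(i)] The error satisfies
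\[
\|\hat f-f\|^2\le C\Bigl(\rho^2+\frac{B^2s\Lambda^D\log n\,\log(ndL/\alpha)}n\Bigr).
\]
\item[(ii)] Each round keeps at most $Cs\Lambda^D$ terms and computes at most $Cd^{k^*}(sL\Lambda^{D+1})^D$ scores.
\end{itemize}
\end{theorem}

\begin{proof}
If $w=0$, part (i) follows from $\|f\|\le B$. Suppose $w\ge1$. Given the earlier rounds, \eqref{eq:score} has mean $\langle f+e,\phi\rangle$, where
\[
e=(\eta h-1)(f-g_t),\qquad\|e\|\le\delta\|f-g_t\|.
\]
Since $\kappa a\ge1$, its variance is at most $B^2+4B^2\eta^2\kappa a\le17B^2$. By Chebyshev's inequality a group average is within $\nu$ of the mean with probability at least $3/4$. By Hoeffding's inequality the median fails to be so with probability at most $\exp(-\ell/8)$. Thus, with probability at least $1-\alpha$,
\begin{equation}\label{eq:event}
|\hat\theta_\phi-\langle f+e,\phi\rangle|\le\nu
\end{equation}
in all rounds and for all $\phi\in\Phi$, computed or not.

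On this event we show by induction that $\|f-g_t\|\le r_t$. This holds for $t=0$. Assume it for $t$, and write $r=r_t$, $\lambda=\lambda_t$. By the definitions, $\nu\le\epsilon\lambda$ and $c\bar\rho\le\epsilon r$.

Every kept term has $|\langle f+e,\phi\rangle|>\lambda-\nu$. The part of $f+e$ orthogonal to $\Phi_0$ has norm at most $\bar\rho+\delta r\le r$. Hence
\begin{equation}\label{eq:size}
\sqrt{|S|}\le\sqrt M+\frac r{\lambda-\nu}\le\frac{3c\sqrt M}{2\epsilon}.
\end{equation}
For $\tilde g=\sum_{\phi\in S}\hat\theta_\phi\phi$ this gives
\begin{equation}\label{eq:in}
\|\tilde g-\Pi_Sf\|\le\|\Pi_Se\|+\nu\sqrt{|S|}\le\|\Pi_Se\|+\tfrac32\epsilon r .
\end{equation}

Next consider the omitted part of $f$. Let $N$ be the set of terms of $\Phi_0$ that were scored but not kept, and $U$ the set of those that were not scored. A term in $U$ is an interaction with at least $k+1$ variables outside $J$. Summing (C) over $i\notin J$, we get
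\[
(k+1)\|\Pi_Uf\|^2\le R\sum_{i\notin J}\|f_{\{i\}}\|^2\le R\bigl(\|\Pi_Nf\|^2+\bar\rho^2\bigr).
\]
The second inequality holds because every $\phi\in\Phi_0$ with $A(\phi)=\{i\}$, $i\notin J$, belongs to $N$. Therefore
\[
\|f-\Pi_Sf\|^2\le\|\Pi_Nf\|^2+\|\Pi_Uf\|^2+\bar\rho^2\le c^2\bigl(\|\Pi_Nf\|^2+\bar\rho^2\bigr).
\]
By \eqref{eq:event}, $\|\Pi_Nf\|\le\|\Pi_Ne\|+\sqrt M(\lambda+\nu)$, and so
\begin{equation}\label{eq:out}
\|f-\Pi_Sf\|\le c\|\Pi_Ne\|+(2+\epsilon)\epsilon r .
\end{equation}
The errors in \eqref{eq:in} and \eqref{eq:out} are orthogonal, and $S$ and $N$ are disjoint. Consequently
\[
\|\tilde g-f\|\le c\bigl(\|\Pi_Se\|^2+\|\Pi_Ne\|^2\bigr)^{1/2}+4\epsilon r\le(c\delta+4\epsilon)r=(1-4\epsilon)r\le r_{t+1}.
\]
Truncation does not increase the error, since $|f|\le B$. This completes the induction.

Part (i) now follows from $(1-4\epsilon)^{t_*}\le n^{-1/2}$, $\nu^2\le162B^2t_*\ell/n$ and $|\Phi|\le(d(L+1)^2)^D$. For part (ii), \eqref{eq:size} gives $|J|\le|S|\le CM$. A round visits at most $1+d+(d+1)^{\min(k,D)}(|J|+1)^D$ sets of variables, and each carries at most $((L+1)\Lambda)^D$ terms.
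\end{proof}

The scores are the only use made of the data. In the models of Theorem \ref{th:lower}, a fixed accuracy needs only fixed values of $m$, $\nu$ and the number of rounds. The procedure is then a statistical query algorithm with constant tolerance and $O(d^{k^*})$ queries, so the two theorems match.

The iteration is a Richardson iteration with thresholding, as in adaptive wavelet solvers \cite{cdd}, and $\delta$ is its usual contraction factor. Restricting the search multiplies this factor by $c$, and Theorem \ref{th:lower} shows that the resulting condition $c\delta<1$ is the right one. The exponent comes from not knowing the design. If $h$ is known, replacing $\eta$ by $1/h(\X)$ in \eqref{eq:score} makes $e=0$, and $k=0$ then suffices for every $R$.

\section{Selection of a model of a given size}\label{sec:size}

Let $\Z$ be a totally positive $n\times p$ matrix with entries in $[0,1]$ and columns $z_j$. An example is one dictionary evaluated at arbitrary ordered points. For $\y\in\mathbb R^n$ and the empirical norm $\|\cdot\|_n$, consider the problem
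\begin{equation}\label{eq:bss}
\min\bigl\{\|\y-\Z\beta\|_n:\ \|\beta\|_0\le K,\ \|\beta\|_1\le T\bigr\}.
\end{equation}
We want a vector that satisfies both constraints exactly and comes within $\varepsilon$ of the minimum. Put $N=np(2+T/\varepsilon)$. For general matrices this is NP-hard even when $N$ is polynomial in $np$ \cite{natarajan}. We use the exponential time hypothesis in the form established in \cite{ipz}: satisfiability of 3-CNF formulas of length $\nu$ cannot be decided in time $2^{o(\nu)}$.

\begin{theorem}\label{th:size}
(i) Problem \eqref{eq:bss} can be solved to within $\varepsilon$ in $\exp(C\log^2N)$ arithmetic operations, for every $K$, with an absolute constant $C$.

(ii) Under the exponential time hypothesis, there is no $\gamma>0$ for which it can be solved in time $\exp((\log N)^{2-\gamma})$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
(i) Put $\eta=\varepsilon/(5(n+p))$, and apply Theorem \ref{th:knot} with the least $m$ such that $\epsilon_m\le\min\{1,\eta/(2T)\}$. Then $m=O(\log N)$. List the rows in their order, and insert each column into the list at its knot. Cut the list after item $t$, and let $P_t$ and $F_t$ be the rows before and after the cut. Define the \emph{state} $w_t\in\mathbb R^n$ of $\beta$ as follows. On $F_t$ it is the sum of $\beta_jz_j$ over the columns before the cut. On $P_t$ it is the sum over the columns after the cut. Then $w_0=w_{n+p}=0$, and
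\begin{equation}\label{eq:dp}
\begin{aligned}
w_t&=w_{t-1}+\beta_jz_j(1_{F_t}-1_{P_t})&&\text{if item $t$ is column $j$},\\
w_t&=w_{t-1}\ \text{ outside row $i$}&&\text{if item $t$ is row $i$}.
\end{aligned}
\end{equation}
In the second case $(\Z\beta)_i=w_{t-1}(i)+w_t(i)$.

The knots of columns before the cut do not split $F_t$, and the other knots do not split $P_t$. If $\|\beta\|_1\le T$, then $w_t$ is therefore within $\eta/2$, in the maximum norm, of a vector of norm at most $2T$ in a known space of dimension at most $4m$. Elimination with complete pivoting gives a basis of this space that has entries bounded by $1$ and is unit triangular on the pivot rows. The coordinates of our vector in this basis are at most $2^{4m}T$ in absolute value. Rounding them to multiples of $\eta/(8m)$ yields an explicit $\eta$-net for the states, of size $\exp(O(\log^2N))$.

Consider the feasible $\beta$ with coordinates in $\eta\mathbb Z$, together with the sequences of net points $\tilde w_t$ that start and end at $0$ and satisfy \eqref{eq:dp} to within $2\eta$. Every such $\beta$ has such a sequence. Summing the relations from both ends of the list shows that, if item $t$ is row $i$,
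\[
|\tilde w_{t-1}(i)+\tilde w_t(i)-(\Z\beta)_i|\le2\eta(n+p).
\]
Minimize the sum over the rows of $(y_i-\tilde w_{t-1}(i)-\tilde w_t(i))^2$. This is a shortest path problem. A vertex records $t$, the net point, the number of columns used and the $\ell_1$ norm used, so there are $\exp(O(\log^2N))$ vertices. Rounding an optimal $\beta$ towards zero costs at most $p\eta$. The total loss is at most $4\eta(n+p)+p\eta\le\varepsilon$.

\medskip
(ii) We first encode a formula by a small linear system, using routing as in \cite{marx}. Give one bit to each occurrence of a variable, list the bits by clause, and pad their number $\nu$ to a power of $4$. Each clause is a condition on three consecutive bits. After the permutation that sorts the bits by variable, consistency is a set of equalities between consecutive bits. By \cite{benes}, any permutation of $\nu$ positions is a product of $2\log_2\nu-1$ stages, each exchanging some pairs of positions whose binary addresses differ in one fixed digit.

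Cut the array, before and after each stage, into $\sqrt\nu$ words of $\sqrt\nu$ bits. Each word is a function of at most two words of the preceding array. Satisfiability thus becomes a system of $O(\sqrt\nu\log\nu)$ constraints on at most three words each. A constraint on $x,x',x''$ can be written as $t=x+2^{\sqrt\nu}x'+4^{\sqrt\nu}x''$, where the new unknown $t$ ranges over the admissible codes. So the formula is satisfiable if and only if
\begin{equation}\label{eq:lists}
\sum_{i=1}^rt_iM_i=0\quad\text{for some }t_i\in\mathcal E_i .
\end{equation}
Here $r=O(\sqrt\nu\log\nu)$, $H=8^{\sqrt\nu}$, $\mathcal E_i\subset\{0,\dots,H\}$, and $M_i\in\mathbb Z^r$ has entries bounded by $H$. Put $M_i=0$ for $r<i\le2r$.

We now hide this system in a perturbed Vandermonde matrix. Let
\[
v(x)=(1,x,\dots,x^{3r-1})',\qquad\pi(x)=\prod_{i=1}^{2r}(x-2i+1).
\]
Define the $r\times3r$ matrix $W$ by $Wv(x)=\pi(x)(1,x,\dots,x^{r-1})'$. By Lagrange's formula, a Vandermonde matrix with distinct nodes in $\{1,\dots,4r\}$ has an inverse with entries of size at most $r^{O(r)}$. Using the nodes $2,4,\dots,2r$, we obtain a rational right inverse $W^+$ of $W$ with entries of this size. For $i\le2r$ put
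\[
a_i=v(2i-1),\qquad b_i=\frac{v(2i)}{|\pi(2i)|}+\frac{W^+M_i}\Gamma,\qquad\Gamma=(Hr^r)^{C_1}.
\]
Without the terms in $M_i$, every contiguous square submatrix of $(a_1,b_1,\dots,a_{2r},b_{2r})$ is a Vandermonde matrix with positively rescaled columns, and its inverse has entries of size at most $r^{O(r)}$. For a large integer $C_1$ the perturbation leaves all these minors positive. By Fekete's criterion the matrix is totally positive. We may also assume $\Gamma>2rH^2$.

The kernel of $W$ is spanned by the $a_i$, and
\begin{equation}\label{eq:W}
W\sum_{i=1}^{2r}t_ib_i=\sum_{i=1}^{2r}\pm t_i\,(1,2i,\dots,(2i)^{r-1})'+\frac1\Gamma\sum_{i=1}^rt_iM_i,
\end{equation}
with fixed signs. Let $t_i\in\mathcal E_i$ for $i\le r$. The Lagrange polynomials for the nodes $2r+2,2r+4,\dots,4r$ take integer values at even integers. So the first sum on the right vanishes for some integers $t_{r+1},\dots,t_{2r}$, bounded by a known $H'=Hr^{O(r)}\ge H$. Put $\mathcal E_i=\{-H',\dots,H'\}$ for $i>r$. If \eqref{eq:lists} is solvable, then \eqref{eq:W} vanishes for some $t\in\prod_i\mathcal E_i$. If it is not, then for every such $t$ some coordinate of \eqref{eq:W} is an integer plus a number of absolute value in $[1/\Gamma,1/2)$. This coordinate is at least $1/\Gamma$ in absolute value.

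For a small $\xi>0$, let $\Z$ have the columns
\[
a_i+\xi(H'+t)b_i,\qquad i\le2r,\quad t\in\mathcal E_i,
\]
ordered by $i$ and then by $t$. It is the product of $(a_1,b_1,\dots,a_{2r},b_{2r})$ and a block diagonal totally positive matrix, so it is totally positive. Take
\[
\y=\sum_i(a_i+\xi H'b_i),\qquad K=2r,\qquad T=4r,\qquad\varepsilon=\xi^{3/2}.
\]
Below, $O^*$ hides factors $(Hr^r)^{O(1)}$ that do not depend on $\xi$. We take $\xi=(Hr^r)^{-2C_2}$ with a sufficiently large integer $C_2$.

If \eqref{eq:lists} is solvable, then $\sum t_ib_i=\sum c_ia_i$ for some $t\in\prod_i\mathcal E_i$ and $c_i=O^*(1)$. Give column $(i,t_i)$ the coefficient $1-\xi c_i$. This is feasible, and the error is $O^*(\xi^2)\le\varepsilon$.

Conversely, suppose that a feasible $\beta$ has error at most $2\varepsilon$. Let $\sigma_i$ be the sum of its coefficients in group $i$. Then $\sum(\sigma_i-1)a_i=O^*(\xi)$, so $\sigma_i=1+O^*(\xi)\ne0$. Since $K=2r$, exactly one column $(i,t_i)$ is used in each group. Applying $W$ to $\Z\beta-\y$ and dividing by $\xi$ gives $W\sum t_ib_i=O^*(\xi^{1/2})$. This is below $1/\Gamma$, so \eqref{eq:lists} is solvable.

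Finally, divide $\Z$, $\y$ and $\varepsilon$ by the largest entry of $\Z$. The instance is built in time $2^{o(\nu)}$ and has $\log N=O(r\log r+\log H)=O(\sqrt\nu\log^2\nu)$. An algorithm as in (ii) would decide the formula in time $2^{o(\nu)}$.
\end{proof}

Dynamic programming was used for subset selection with banded, well-conditioned covariance matrices in \cite{dk}. Here the Gram matrix may be dense and singular, and it is Theorem \ref{th:knot} that keeps the state small.

To compare with the randomized pruning of \cite{brt}, take an initial estimator $\tilde\beta$, $\y=\Z\tilde\beta$ and $T=\|\tilde\beta\|_1$. Their procedure and Maurey's both preserve the $\ell_1$ norm, so every outcome of either is feasible in \eqref{eq:bss}. Part (i) therefore approximates $\Z\tilde\beta$ as well as the best outcome, up to $\varepsilon$. Their procedures are much faster and apply to any design. Part (ii) shows that optimal approximation cannot be expected in polynomial time.

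\section{Examples}\label{sec:examples}

\begin{example}
The function simulated in \cite{brt} is a multiple of the indicator of an interval in $X_1$, plus a multiple of the indicator of a box in $(X_2,X_3,X_4)$ with sides $3/8$, $1/4$ and $1/2$. It is a combination of $s=10$ products of step functions, with $D=3$. Take $\mu$ uniform on $[0,1]^d$. For a box with sides $p_j$, the ratio of the two variances in (C) for variable $i$ is $\prod_{j\ne i}p_j^{-1}-1$. So (C) holds with $R=29/3$.

By Theorem \ref{th:upper}, it is enough to multiply selected variables with each other if $\kappa\le1.88$. Allowing one new variable in each product extends this to $\kappa\le2.41$. In both cases the cost is linear in $d$ and the squared error is $1/n$, up to logarithms. Refining the grid of steps changes the error bound only through $\log L$.
\end{example}

\begin{example}
Let $Z_{ij}=\exp\{-(i/n-j/p)^2\}$, and let $\tilde\beta_j=1/p$ for all $j$. The randomized pruning of \cite{brt} then keeps a simple random sample of $K$ columns with equal weights. For $K\le p/2$ its mean squared distance from $\Z\tilde\beta$ is of order $1/K$. By Carath\'eodory's theorem, some probability vector on at most $K$ of the points $j/p$ has the same first $K-1$ moments as $\tilde\beta$. Taylor's formula then shows that the minimum in \eqref{eq:bss} is $O(e^{-K})$. Theorem \ref{th:size} reaches this minimum to within $\varepsilon$ from the entries of $\Z$ alone, without using their analytic form.
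\end{example}

\end{document}
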